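# Pre-clustering for DBSCAN using Biased ε-minpts Queries: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the pre-final clustering framework of Ma and Li, an ε-minpts query may stop at any *minpts* neighbors of a core-point, and the returned neighbors are joined into pre-clusters. We ask how biased the query may be if only $O(n)$ neighboring pairs of core-points are to remain in different pre-clusters. For uniformly random answers, this follows from recent results on $k$-out sampling. We let each point $p$ draw its neighbors $q$ independently, with probability proportional to a weight $w(p,q)\in[1,\beta]$, where $w(p,q)\le\kappa\,w(q,p)$. We prove that the number $k=minpts-1$ of neighbors needed is $\Theta(\sqrt\kappa)$, regardless of $\beta$ and $n$. If $k\ge600\sqrt\kappa$, then in every metric space the expected number of remaining pairs is $O(\beta^{10}n)$. If $k\le\sqrt\kappa/23$, there are high-dimensional Euclidean inputs on which a query that merely prefers nearer points leaves $\Omega(n^{1+\gamma})$ pairs, for some $\gamma=\gamma(k,\kappa)>0$. Reducing to the uniform case requires $k$ of order $\beta\log n$. The upper bound holds for biased $k$-out sampling of an arbitrary simple graph.**

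***Index Terms*—density-based clustering, DBSCAN, pre-clustering, ε-minpts query, random $k$-out subgraph**

## I. Introduction

DBSCAN [1] is a standard method for density-based clustering. A point is a *core-point* if at least $minpts$ input points lie within distance $\epsilon$ of it. Core-points within distance $\epsilon$ of each other belong to the same cluster.

Ma and Li [2] organize the computation as the *pre-final clustering* framework. An *ε-minpts query* identifies a core-point and stops as soon as it has seen enough neighbors. The *pre-clustering* step joins each core-point to the core-points it has seen. The *final-clustering* step then deals with the *leftover pairs*, which are the pairs of core-points within distance $\epsilon$ that lie in different pre-clusters.

The framework is correct whichever neighbors are returned, but the number of leftover pairs depends on them. Nearest neighbors can be a very bad choice. Two tight groups of $n/2$ points at distance $\epsilon/2$ leave $n^2/4$ pairs whenever $minpts\le n/2$. Uniformly random neighbors leave only $O(n)$ pairs, by the theorems of Holm et al. [3] and Chen and Chen [4].

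An index has no reason to be uniform. The traversal in [2], for example, visits nearer nodes first. This raises the following question.

*How many neighbors must a biased ε-minpts query return so that only linearly many pairs are left over?*

We study it for Algorithm 1. The weights lie in $[1,\beta]$, and the two weights of a pair differ by a factor of at most $\kappa$. We call $\beta$ the *bias* and $\kappa$ the *asymmetry*.

```
Algorithm 1: Pre-final clustering with biased queries (k = minpts − 1)
1 foreach core-point p do
2     Draw ε-neighbors q ≠ p independently, with probability
        proportional to w(p,q), until k distinct ones are seen;
3 Join each core-point to the core-points it drew;   // Pre-clustering
4 Merge the pre-clusters along the leftover pairs;   // Final-clustering
5 Assign border and noise points;
```

TABLE I: Expected number of leftover pairs when all points are core-points. Here $C$ is a large constant.

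| neighbors returned | condition | leftover pairs | source |
|---|---|---|---|
| uniform | $k\ge C\log n$ | $O(n/k)$ | [3] |
| uniform | $k\ge2$ | $O(n/k)$ | [4] |
| biased | $k\ge C\beta\log n$ | $O(\beta n/k)$ | reduction to [3], [4] |
| biased | $k\ge600\sqrt\kappa$ | $O(\beta^{10}n/k)$ | Theorem 2 |
| biased | $k\ge C\beta\log(2\beta)$ | $O(\beta n/k)$ | Theorem 2 |
| biased | $k\le\sqrt\kappa/23$ | $\Omega(n^{1+\gamma})$ on some inputs | Theorem 3 |

### A. Contributions

First, we prove that $600\sqrt\kappa$ neighbors suffice to leave $O(\beta^{10}n)$ pairs in expectation, in every metric space. The number of neighbors depends only on the asymmetry. For example, an absolute constant suffices whenever the weight is a common function of the distance, since then $\kappa=1$. For $k\ge C\beta\log(2\beta)$ we also obtain the optimal order $\beta n/k$ for graphs.

Second, we prove that the square root is necessary. For fixed $k\le\sqrt\kappa/23$, the number of leftover pairs can be $\Omega(n^{1+\gamma})$ with $\gamma>0$. For fixed $k$, the exponent $1+\gamma$ tends to $2$ as $\kappa$ grows. The inputs lie in $\mathbb R^n$, and every point gives its larger weights to its nearer neighbors.

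The square root has a simple explanation. A point makes about $k$ draws in a favored direction, and each point reached makes about $k/\kappa$ draws in the opposite direction. These round trips multiply once $k^2/\kappa$ is large. The work lies in showing that this condition suffices on every graph.

Our results bound the number of leftover pairs. They do not bound the time needed to find those pairs.

### B. Paper organization

Section II discusses related works, and Section III fixes the model. Sections IV and V prove the upper bound. Section VI proves the lower bound, and Section VII concludes.

## II. Related Works

### A. Random $k$-out sampling

In $k$-out sampling, each vertex of a graph chooses $k$ random incident edges. Holm, King, Thorup, Zamir and Zwick [3] proved that uniform choices leave $O(n/k)$ edges between components when $k\ge C\log n$. They conjectured the same for constant $k$. Chen and Chen [4] proved it for every $k\ge2$, using switchings, bridges and a degree-weighted potential on components. For uniform choices their result is stronger than ours. Ghaffari, Nowicki and Thorup [5] bounded the number of components of a uniform 2-out subgraph.

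These theorems assume uniform choices. A draw of bias $\beta$ can be viewed as uniform with probability $1/\beta$. Giving every vertex enough uniform draws in this way takes order $\beta\log n$ draws, which is the third row of Table I. We know of no earlier bound for biased draws with $k$ independent of $n$.

Our proof does not invoke [3] or [4], but it uses several known ideas. Like [4], it works with bridges and a weighted potential. Lemma 1 is a variant of the sampling lemma of Karger, Klein and Tarjan [6]. Equation (2) is the Margulis–Russo formula [7]. The calculation in Section VI is the one behind the transience of branching random walks with a drift [8].

### B. Sampling neighbors for clustering

Afforest [9] and ConnectIt [10] compute connected components by first linking each vertex to a few neighbors. SNG-DBSCAN [11] samples pairs of points uniformly and recovers the clusters under assumptions on the density. Linderman et al. [12] connect random points to random subsets of their nearest neighbors. We make no distributional assumption on the input.

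## III. Preliminaries

### A. Biased sampling

Let $G$ be a simple graph on $V=\{1,\dots,n\}$ without isolated vertices. Write $N(u)$ for the set of neighbors of $u$ in $G$. The word *neighbor* always refers to $G$.

**Definition 1** ($(\beta,\kappa)$-weights). *Let $1\le\kappa\le\beta$. Weights on the ordered pairs of adjacent vertices are $(\beta,\kappa)$-weights if $1\le w(u,v)\le\beta$ and $w(u,v)\le\kappa\,w(v,u)$.*

For vertex sets $A$ and $Z$, let $w(A,Z)$ be the sum of $w(u,v)$ over adjacent $u\in A$, $v\in Z$. Put $w(A)=w(A,V)$ and $\pi(u,Z)=w(u,Z)/w(u)$. For adjacent $u,v$ we have
$$1/w(u)\le\pi(u,v)\le\beta/w(u).$$

A *draw* of $u$ is an edge from $u$ to a neighbor chosen according to $\pi(u,\cdot)$. That neighbor is the *head* of the draw. All draws are independent.

**Definition 2** (cross edge). *Given a multigraph $F$ on $V$, an edge of $G$ is a cross edge if its ends lie in different components of $F$.*

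Adding edges to $F$ never creates a cross edge. All constants hidden by $O(\cdot)$ are absolute.

### B. Ordering the components

The *root* of a component of $F$ is its largest vertex. A component is *above* another if its root is larger, and we compare vertices through their components. Split
$$w(x)=w^\uparrow(x)+w^=(x)+w^\downarrow(x)$$
according to whether the neighbor is above $x$, in the component of $x$, or below $x$. Let $Y=\sum_xw^\uparrow(x)$. Then
$$\#\{\text{cross edges}\}\le Y,\qquad \sum_xw^\downarrow(x)\le\kappa Y.\tag{1}$$

A draw $e$ of $x$ is *lifting* if it is present in $F$ and its head is above $x$ in $F-e$. A lifting draw is a bridge, with the root on the side of its head.

**Lemma 1.** *Let $T$ be a vertex set connected by fixed edges of a random multigraph $F$. Suppose each vertex of $T$ has $m$ further draws, each present in $F$ with probability $\lambda$, independently of everything else. Then*
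$$\sum_{x\in T}\mathbb E\,w^\uparrow(x)\le\frac{\max_{x\in T}w(x)}{\lambda m}.$$

*Proof.* Let $e$ be one of these draws of $x$. A neighbor that is above $x$ in $F$ is also above $x$ in $F-e$. Hence $e$ is lifting with probability at least $\lambda\,\mathbb Ew^\uparrow(x)/w(x)$.

If $e$ is lifting, it lies on every path from $T$ to the root. A shortest such path has only one edge that meets $T$. So at most one of these draws is lifting, and their probabilities sum to at most 1. □

**Corollary 1.** *If a fixed multigraph has $X$ cross edges, then adding $m$ draws per vertex leaves at most $\beta(n+2X)/m$ cross edges in expectation.*

*Proof.* Since $G$ is simple, the degree of a vertex in a component $T$ is at most $|T|$ plus the number of cross edges meeting $T$. Apply Lemma 1 to each component with $\lambda=1$, and use (1). □

## IV. Grouping the vertices

Lemma 1 handles a connected set at the price of its largest weight. In this section we use $O(\sqrt\kappa)$ draws per vertex to form connected *groups* whose total price is linear. Every subset of the ungrouped vertices will send most of its weight outside itself.

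### A. Flat pairs and steep pairs

Set $\eta=1/(64\beta)$ and $M=2/\eta^2$. Let
$$V_j=\{u:M^j\le w(u)<M^{j+1}\},\qquad V_j^+=V_{j-1}\cup V_j\cup V_{j+1}.$$
In the next two definitions, $A$ and $Z$ are nonempty and may overlap.

**Definition 3** (flat pair). *$(A,Z)$ is flat if $A\subseteq V_j$ and $Z\subseteq V_j^+$ for some $j$, every $x\in A$ has $\pi(x,Z)\ge1/64$, and every $z\in Z$ has $\pi(z,A)\ge1/(64\kappa)$.*

**Definition 4** (steep pair). *$(A,Z)$ is steep if every $x\in A$ has at least $\eta w(x)$ neighbors $z\in Z$ with $w(x)\ge Mw(z)$, and every $z\in Z$ has at least $\eta w(z)$ neighbors $x\in A$ with $w(x)\ge Mw(z)$.*

**Lemma 2.** *If $S\subseteq V$ contains no flat pair and no steep pair, then $w(U,U)\le w(U)/8$ for every $U\subseteq S$.*

*Proof.* Fix $j$, and start with $A=U\cap V_j$ and $Z=U\cap V_j^+$. While both sets are nonempty, some vertex violates Definition 3. Delete it from the corresponding set.

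Deleting $x$ from $A$ decreases $w(A,Z)$ by less than $w(x)/64$. Deleting $z$ from $Z$ decreases it by
$$w(A,z)\le\kappa\,w(z,A)<w(z)/64.$$
At the end $w(A,Z)=0$. Each vertex lies in one set $V_j$ and at most three sets $V_j^+$, so
$$\sum_jw(U\cap V_j,\,U\cap V_j^+)\le w(U)/16.$$

Every other edge inside $U$ joins vertices whose weights differ by a factor of at least $M$. Start with $A=Z=U$ and delete violators of Definition 4 in the same way. This shows that there are at most $2\eta w(U)$ such edges. Each contributes at most $2\beta$ to $w(U,U)$, for a total of at most $w(U)/16$. □

### B. Removing the flat pairs

Let $R$ be the set of vertices not yet grouped. Initially $R=V$. Put $t=\lceil512\sqrt\kappa\rceil$.

**Lemma 3.** *Using $t$ draws per vertex, one can form disjoint connected groups $T$ so that $R$ contains no flat pair and $\mathbb E\sum_T\max_{x\in T}w(x)\le256\kappa\beta M^3n$.*

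*Proof.* While $R$ contains a flat pair $(A,Z)$, with index $j$, form a group as follows. Put any vertex of $A$ into the group and into a queue. Each vertex $x$ taken from the queue makes $t$ *trials*, one for each of its draws.

In a trial, reveal the draw. If its head $z$ is an ungrouped vertex of $Z$, add $z$ to the group and reveal its $t$ draws. If one of their heads is an ungrouped vertex of $A$, add one such vertex to the group and to the queue. The trial then *succeeds*.

Stop when the queue is exhausted, or as soon as the group has at least
$$\sigma=M^{j-1}/(128\kappa\beta)$$
vertices. Only draws of grouped vertices are ever revealed.

For $u\in V_j^+$, any set of fewer than $\sigma$ vertices has $\pi(u,\cdot)$-mass at most $1/(128\kappa)$. So, until the size reaches $\sigma$, each trial succeeds with conditional probability at least
$$\frac1{128}\left(1-e^{-t/(128\kappa)}\right)\ \ge\ q:=\frac1{256}\min\left\{1,\frac t{128\kappa}\right\}.$$
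The choice of $t$ gives $tq\ge2$. A branching process with offspring law $\mathrm{Bin}(t,q)$ dies out with probability at most $1/2$, because $(1-q/2)^t\le e^{-1}<1/2$. Hence the expected size of the group is at least $\sigma/2$.

The largest weight in the group is less than $M^{j+2}=128\kappa\beta M^3\sigma$. Conditionally on the past, it is therefore at most $256\kappa\beta M^3$ times the expected size. The sizes sum to at most $n$. □

### C. Removing the steep pairs

The componentwise union of steep pairs is steep. Let $(A(R),Z(R))$ be the largest steep pair in $R$, with both sets empty if there is none. Both sets shrink as $R$ shrinks.

Give each vertex two new draws. While $A(R)\neq\emptyset$, open a new group and call Grow$(x,\text{none})$, where $x$ has the largest weight in $A(R)$.

```
Algorithm 2: Grow(x, z0), called with x ∈ A(R)
1 L ← the neighbors z of x in Z(R) with w(x) ≥ M·w(z);
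2 Move x, and z0 if given, from R to the current group;
3 foreach z ∈ L do
4     if z ∉ Z(R) then skip z;
5     else test whether the first draw of z has head x; if so,
6         Reveal the head y of the second draw of z;
7         if y ∈ A(R) and w(y) ≥ M·w(z) then Grow(y, z);
8         else move z from R to the current group;
```

**Lemma 4.** *These groups are connected and satisfy $\mathbb E\sum_T\max_{x\in T}w(x)\le2n/\eta$.*

*Proof.* Every vertex added to a group after the first is joined to it by a draw.

Define the *progress* of a call as the decrease of $|Z(R)|$ during the call. We claim that, conditionally on the past, the expected progress is at least $|L|/2$. We use induction on $|R|$.

Consider a test of $z$. All that is known about the two draws of $z$ is that the first avoids certain vertices other than $x$. So the test is positive with probability at least $1/w(z)$. Since $z\in Z(R)$, the condition in Line 7 then holds with probability at least $\eta$. The nested call has a smaller $R$, and its list has length at least $\eta w(y)\ge\eta Mw(z)$. By induction, each test yields expected progress at least
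$$\frac1{w(z)}\cdot\eta\cdot\frac{\eta Mw(z)}2=1.$$

Thus the expected progress is at least the expected number of tests made in the loop. The progress is also at least the number of skips, since every skipped vertex has left $Z(R)$ during the call. The tests and skips number $|L|$ in total, which proves the claim.

The first vertex $x$ of a group has the largest weight in that group, and its call has expected progress at least $\eta w(x)/2$. The total progress of these top-level calls is at most $n$. □

Shrinking $R$ creates no flat pair. Let $S$ be the final set $R$. Lemmas 2–4 give the following.

**Theorem 1.** *Using $t+2$ draws per vertex, $V$ can be partitioned into connected groups and a set $S$ such that*

1. *$W=\sum_T\max_{x\in T}w(x)$, summed over the groups, has expectation $O(\beta^8n)$;*
2. *$w(U,U)\le w(U)/8$ for every $U\subseteq S$.*

## V. Bounding the cross edges

Condition on the outcome of Theorem 1. Let $r$ be the least integer with $(4/3)^{r-1}\ge16\kappa^2$. Then $11\le r\le14\sqrt\kappa$.

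For $\lambda\in[1/2,1]$, let $F$ consist of

- a spanning tree of each group, made of the draws from Section IV;
- $r$ new *regular* draws per vertex;
- one new *optional* draw per vertex, present with probability $\lambda$.

Let $X(\lambda)$ be the expected number of cross edges of $F$. It is a non-increasing polynomial in $\lambda$. We will show that a large value of $X$ forces it to decrease very fast.

### A. Charging to cut vertices

Let $\Pi_x$ be the increase in the number of cross edges when the optional draw of $x$ is deleted, with $\Pi_x=0$ if that draw is absent. Differentiating in the presence probability of each optional draw gives
$$\sum_x\mathbb E\,\Pi_x=\lambda\,|X'(\lambda)|.\tag{2}$$

For a vertex $x$ that is not a root, let $K(x)$ be the component of $F-x$ containing the root of the component of $x$.

**Definition 5** (guard). *A non-root vertex $x$ guards its neighbor $z$ if $z$ lies in the component of $x$ but not in $K(x)$. In that case put $J(x,z)=1+|N(z)\cap K(x)|$.*

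Fix $\delta\in(0,1]$. If $x$ guards $z$, define the charge
$$\phi(x,z)=\frac1{\delta^2J(x,z)^2}+\delta\,\bigl(J(x,z)-1\bigr)\cdot\mathbf 1[\text{the optional draw of }x\text{ is lifting}].$$
Otherwise let $\phi(x,z)=0$. Put $\Phi_x=\sum_z\mathbb E\,\phi(x,z)$.

**Lemma 5.** $\sum_x\Phi_x\le2n/\delta^2+\delta\,|X'(\lambda)|$.

*Proof.* Fix $z$ and a path from $z$ to its root. All guards of $z$ lie on this path. If a guard $x$ precedes a guard $x'$, then $K(x)\supseteq K(x')\cup\{x'\}$. Since $x'$ is a neighbor of $z$, we get $J(x,z)>J(x',z)$. So the numbers $J(\cdot,z)$ are distinct positive integers, and $\sum_xJ(x,z)^{-2}<2$.

If the optional draw of $x$ is lifting, it is the only edge of $F$ leaving $K(x)$. Deleting it turns every edge of $G$ between $K(x)$ and a vertex guarded by $x$ into a cross edge. Hence $\sum_z(J(x,z)-1)\le\Pi_x$, where $z$ ranges over the guarded vertices. Now apply (2). □

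### B. Settled vertices and rising vertices

Call $x$ *settled* if $w^=(x)\ge w(x)/(4r)$. Call it *rising* if it is not settled and $w^\uparrow(x)\ge w(x)/4$.

In the next two proofs we fix $x$ and condition on $F^0$, the multigraph $F$ without the regular and optional draws of $x$. The inequalities are proved conditionally and then averaged. Let $K_0$ be the component of $x$ in $F^0$. The component of $x$ in $F$ is the union of $K_0$ and the components of $F^0$ hit by the present draws of $x$.

**Lemma 6.** $\mathbb E\bigl[w^\uparrow(x)\,\mathbf 1[x\text{ is settled}]\bigr]\le64r\beta\,\Phi_x$.

*Proof.* For neighbors $v,z$ of $x$, let $e_s(v,z)$ be the probability that, after $s$ draws of $x$ are added to $F^0$, the vertex $v$ is above $x$ and $z$ is in the component of $x$.

Suppose this event holds with $r+1$ draws. Then it still holds after the deletion of any single draw, with at most one exception. By symmetry, $(r+1)e_r\ge r\,e_{r+1}$. So the event has probability at most $2e_r(v,z)$ in $F$.

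A settled vertex satisfies $w^\uparrow(x)\le4r\,w^\uparrow(x)w^=(x)/w(x)$. The left side of the lemma is therefore at most
$$8r\beta\sum_z\sum_v\pi(x,v)\,e_r(v,z).$$

Now $\lambda\sum_v\pi(x,v)e_r(v,z)$ is the probability that the optional draw of $x$ is lifting and $x$ guards $z$. On this event $\phi(x,z)\ge1/4$, because either $\delta(J-1)\ge1$ or $\delta J<2$. Since $\lambda\ge1/2$, we obtain $\sum_v\pi(x,v)e_r(v,z)\le8\,\mathbb E\phi(x,z)$. □

**Lemma 7.** $w(x)\Pr[x\text{ is rising}]\le4(3/4)^{r-1}\,\mathbb Ew^\downarrow(x)+8r\beta\,\Phi_x$.

*Proof.* Measure the components of $F^0$ by their mass under $\pi(x,\cdot)$. Call a component *low* if the components above it have total mass at least $1/4$, and *high* otherwise. Every high component is above every low one. The total mass $\alpha$ of the low components is at most $3/4$.

If $x$ is rising, then $K_0$ and all components hit by its draws are low, and each has mass less than $1/(4r)$. We may thus assume that $K_0$ is low. Let $Q$ be the set of neighbors of $x$ in low components of mass less than $1/(4r)$. Splitting according to the head of the first regular draw gives
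$$w(x)\Pr[x\text{ is rising}]\le\sum_{z\in Q}w(x,z)\,\alpha^{r-1}.\tag{3}$$

We use the following fact twice. It holds because $1-\frac{r+1}{4r}-(3/4)^r\ge\frac14$.

(∗) If a set $B$ has mass less than $1/(4r)$, then with probability at least $1/4$, no draw of $x$ hits $B$ and some regular draw hits a high component.

*Case 1: $z\in Q\setminus K_0$.* Apply (∗) to the component of $z$. With probability at least $1/4$, the vertex $z$ is below $x$ in $F$. So these vertices contribute at most $4(3/4)^{r-1}\mathbb Ew^\downarrow(x)$ to (3).

*Case 2: $z\in Q\cap K_0$.* Here $\alpha>0$. Since $w(x,z)\le\beta$, it suffices to prove
$$\mathbb E\phi(x,z)\ge\alpha^{r-1}/(8r).\tag{4}$$
Let $B$ be the union of the high components that contain at least $1/(\delta\alpha)$ neighbors of $z$.

Suppose $B$ has mass at least $1/(4r)$. With probability at least $\alpha^r/(8r)$, all regular draws hit low components while the optional draw is present and hits $B$. Then the optional draw is lifting, $x$ guards $z$, and $\phi(x,z)\ge\delta(J-1)\ge1/\alpha$. This gives (4).

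Otherwise apply (∗) to $B$. With probability at least $1/4$, the highest component hit is high and lies outside $B$. That component is $K(x)$. So $x$ guards $z$, and $J(x,z)\le2/(\delta\alpha)$. Hence $\mathbb E\phi(x,z)\ge\alpha^2/16$, which again gives (4). □

### C. The differential inequality

**Lemma 8.** *Let $\Lambda=576\,r\beta\kappa$. For all $\lambda\in[1/2,1]$ and $\delta\in(0,1]$,*
$$X(\lambda)\le8\kappa W+\Lambda\bigl(n/\delta^2+\delta\,|X'(\lambda)|\bigr).$$

*Proof.* Let $U$ be the set of vertices of $S$ that are neither settled nor rising. Put $Y_0=\sum_{z\notin U}w^\uparrow(z)$.

Every $x\in U$ has $w^\downarrow(x)\ge w(x)/2$. If $z\notin U$ is a neighbor below $x$, then $w(x,z)\le\kappa w(z,x)$, and $w(z,x)$ is counted in $Y_0$. By Theorem 1,
$$\frac{w(U)}2\le\sum_{x\in U}w^\downarrow(x)\le w(U,U)+\kappa Y_0\le\frac{w(U)}8+\kappa Y_0.$$
So $w(U)\le8\kappa Y_0/3$, and $Y\le Y_0+w(U)/4\le2\kappa Y_0$.

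A vertex outside $U$ is grouped, settled or rising. Apply Lemma 1 to the optional draws of each group, and use Lemmas 6 and 7 with (1). This gives
$$\mathbb EY_0\le2W+72r\beta\sum_x\Phi_x+4\kappa(3/4)^{r-1}\,\mathbb EY.$$
By the choice of $r$, we have $8\kappa^2(3/4)^{r-1}\le1/2$. Therefore
$$X(\lambda)\le\mathbb EY\le8\kappa W+288r\beta\kappa\sum_x\Phi_x,$$
and Lemma 5 completes the proof. □

**Lemma 9.** $X(1)\le24\kappa W+432\Lambda^3n$.

*Proof.* We may assume $X(1)\ge\max\{24\kappa W,\,3\Lambda n\}$. By monotonicity, the same holds for $X(\lambda)$ throughout $[1/2,1]$.

Take $\delta=\sqrt{3\Lambda n/X(\lambda)}\le1$ in Lemma 8. The terms $8\kappa W$ and $\Lambda n/\delta^2$ are each at most $X/3$. Hence
$$|X'|\ge\frac{X^{3/2}}{(3\Lambda)^{3/2}\sqrt n},\qquad\text{that is,}\qquad\bigl(X^{-1/2}\bigr)'\ge\frac1{2(3\Lambda)^{3/2}\sqrt n}.$$
Integrating over $[1/2,1]$ gives $X(1)\le16(3\Lambda)^3n$. □

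### D. The overall bound

**Theorem 2.** *Let $G$ be a simple $n$-vertex graph with $(\beta,\kappa)$-weights, and let every vertex make $k$ independent draws.*

1. *If $k\ge600\sqrt\kappa$, the expected number of cross edges is $O(\beta^{10}n/k)$.*
2. *If $k\ge C\beta\log(2\beta)$ for a sufficiently large absolute constant $C$, it is $O(\beta n/k)$.*

*Proof.* Theorem 1 and Lemma 9 together use $t+r+3\le530\sqrt\kappa$ draws per vertex. Since $\kappa\le\beta$, these draws leave $O(\beta^9n)$ cross edges in expectation. At least $k/10$ draws remain, and Corollary 1 gives the first claim.

For the second claim, first apply Corollary 1 repeatedly with $m=\lceil4\beta\rceil$. Each round replaces a bound $X$ by $n/4+X/2$. After $O(\log(2\beta))$ rounds the bound is $O(n)$. If $C$ is large, at least $k/2$ draws remain, and we apply Corollary 1 once more. □

The second bound has the optimal order, by a weighted version of an example in [3]. Take two cliques of size $n/2$ with weights $\beta$, joined by a matching of $\lfloor\beta n/(16k)\rfloor$ edges with weights 1. With probability at least $1/2$, no matching edge is drawn.

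**Corollary 2.** *Run Algorithm 1 on $n$ points in any metric space, with $(\beta,\kappa)$-weights and $minpts-1\ge600\sqrt\kappa$. The expected number of leftover pairs is $O(\beta^{10}n)$.*

*Proof.* Take the graph joining core-points within distance $\epsilon$. For each core-point $p$ and each non-core neighbor $q$, attach a private leaf to $p$, with weight $w(p,q)$ in both directions. A draw of this leaf represents a draw of $q$, and it joins no two core-points.

A non-core point has fewer than $k$ other points within distance $\epsilon$, so the graph has at most $kn$ vertices. Algorithm 1 makes at least $k$ draws per core-point. Theorem 2 now applies. □

## VI. The square root is necessary

Fix $k\ge1$ and $\kappa\ge512k^2$. Put
$$b=256k^2,\qquad g=\lfloor\kappa/b\rfloor\ge2,\qquad d_i=(gb)^i.$$

### A. The construction

Fix $L\ge2$. For $0\le i\le L$, layer $i$ has $d_{L-1}b^{L-i}$ nodes. Join layers $i$ and $i+1$ by disjoint complete bipartite graphs that cover both layers, each with $bd_i$ nodes in layer $i$ and $d_i$ nodes in layer $i+1$. A node of layer $i$ then has $d_i$ upper neighbors if $i<L$, and $bd_{i-1}$ lower neighbors if $i>0$.

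Replace each node of layer 0 by a clique on $2k+1$ vertices, one of which keeps the single upward edge. All other nodes are single vertices. Give weight 1 to every upward direction and weight $\kappa$ to every other direction. These are $(\kappa,\kappa)$-weights. The number of vertices satisfies
$$n\le(2k+2)\,b\,(gb^2)^{L-1}.\tag{5}$$

To realize the graph by points, define a symmetric matrix $H$. Its entry is 1 on clique edges, $1/(i+2)$ on edges between layers $i$ and $i+1$, and 0 elsewhere. The matrix $nI+H$ is diagonally dominant, so it is the Gram matrix of $n$ points in $\mathbb R^n$. Their squared distances are $2n-2H_{uv}$.

With $\epsilon^2=2n-2/(L+1)$, the pairs within distance $\epsilon$ are exactly the edges. All points are core-points for $minpts=k+1$. At every point, the neighbors of weight $\kappa$ are nearer than those of weight 1.

### B. The analysis

**Lemma 10.** *Under Algorithm 1, the pre-cluster of a vertex $x$ in layer $L$ contains at most $2\sqrt b$ vertices of layer $L-1$ in expectation.*

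*Proof.* Every $\pi(u,v)$ is at most $1/(2k)$. So, whatever $u$ has drawn so far, its next new neighbor is $v$ with probability at most $2\pi(u,v)$. Hence $u$ returns $v$ with probability at most $2k\pi(u,v)$. It returns two given neighbors with probability at most the product of these bounds.

Contract each clique back to a node. Summing over the orientations of a path shows that all its edges are drawn with probability at most $\prod p_{uv}$, where $p_{uv}=2k(\pi(u,v)+\pi(v,u))$.

Let $u$ in layer $i$ and $v$ in layer $i+1$ be adjacent. Then $\pi(v,u)\le1/(bd_i)$. Also $\pi(u,v)\le g/(\kappa d_i)$ for $i\ge1$, and $\pi(u,v)\le1/\kappa$ for $i=0$. Both are at most $1/(bd_i)$, so $p_{uv}\le4k/(bd_i)$.

At any node, the values $p_{uv}$ thus sum to at most $4k$ over the lower neighbors and at most $4k/b$ over the upper neighbors. Put $\psi=b^{i/2}$ on layer $i$. Then
$$\sum_vp_{uv}\,\psi(v)\le\frac{8k}{\sqrt b}\,\psi(u)=\frac{\psi(u)}2.$$
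Summing over all paths from $x$ shows that the expected total $\psi$ of its component is at most $2\psi(x)=2b^{L/2}$. Each vertex of layer $L-1$ contributes $b^{(L-1)/2}$. □

**Theorem 3.** *Fix $k\ge1$ and $\kappa\ge512k^2$, and let $\gamma=\ln g/\ln(gb^2)>0$. For infinitely many $n$, there are $n$ core-points in $\mathbb R^n$ and $(\kappa,\kappa)$-weights such that Algorithm 1 with $minpts=k+1$ leaves at least $c\,n^{1+\gamma}$ pairs in expectation. Here $c>0$ depends only on $k$ and $\kappa$. The weights at each point are non-increasing in the distance.*

*Proof.* Layer $L$ has $d_{L-1}$ vertices, each with $bd_{L-1}$ lower neighbors. By Lemma 10, the expected number of leftover pairs is at least
$$d_{L-1}\bigl(bd_{L-1}-2\sqrt b\bigr)\ge\frac b2\,(gb)^{2(L-1)}.$$
Since $(gb)^2=(gb^2)^{1+\gamma}$, the claim follows from (5). □

## VII. Conclusion

For independent ε-minpts queries with bounded bias and asymmetry $\kappa$, a number of neighbors of order $\sqrt\kappa$ is necessary and sufficient to leave linearly many pairs on every input. The symmetric part of the bias affects only the constant in front of $n$.

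The constant 600 and the exponent 10 have not been optimized. We do not know whether the bound $O(\beta n/k)$ holds all the way down to $k$ of order $\sqrt\kappa$. The lower bound uses high dimension, and the threshold in fixed-dimensional Euclidean space remains open.
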